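# Does planted clique recovery need $\log^* n$ layers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clique of size $k\ge C\sqrt n$ planted in $G(n,\frac12)$ can be detected by counting edges. Mardia showed that it can be recovered by $O(\tau+1)$ layers of counting and thresholding, and hence in $O((\tau+1)\log n)$ bits of space, where $\tau=\log^*n-\log^*(k/\sqrt n)$. To learn whether $\tau$ belongs to that algorithm or to the problem, we ask:

> *How deep must a polynomial-size arithmetic circuit be to compute a good low-degree estimator of the planted clique?*

For multilinear estimators of degree $O(\log n)$, we show that the optimal product-depth is $(\frac12+o(1))\tau+O(1)$.

1. If $k=C\sqrt n$, recovery needs product-depth $(\frac12+o(1))\log^*n$, while detection needs no multiplication.
2. Bounded depth suffices exactly when $k/\sqrt n$ exceeds some fixed iterate of the logarithm. This is the range in which Mardia's algorithm runs in logarithmic space.

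The lower bound is unconditional. It assumes no symmetry, monotonicity or uniformity, and puts no restriction on intermediate gates. In the Gaussian version of the problem, it does not need multilinearity either. The proof turns the rank method of Limaye, Srinivasan and Tavenas into a correlation bound for signed subgraph counts.

## 1 Introduction

In the planted clique problem, $k$ random vertices of an Erdős–Rényi graph are joined into a clique. Once $k$ is a large multiple of $\sqrt n$, both detecting and recovering the clique take polynomial time [AKS98]. Mardia [Mar20] asked whether the two tasks also take the same space. Detection is in logspace. Mardia's recovery algorithm, which builds on [DGP14], filters the vertices for $O(\tau+1)$ rounds, where

$$\tau:=\log^*n-\log^*(k/\sqrt n).$$

It evaluates the rounds recursively, at a cost of $O(\log n)$ bits each. Because $\tau$ is so small, [Mar20] took this as evidence that recovery is also in logspace.

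The factor $\tau$ in this space bound is a circuit depth, and the most direct way to remove it would be to find a circuit of constant depth. We ask whether one exists among low-degree polynomials, the class of estimators commonly used to model efficient inference [HS17, SW22].

> *How deep must a polynomial-size arithmetic circuit be to compute a good low-degree estimator of the planted clique?*

We measure depth by *product-depth*, the largest number of multiplication gates on a path through the circuit.

**Detection:** The signed edge count is a linear form, so it has product-depth zero. By Chebyshev's inequality, thresholding it detects the clique with error $O(n^2/k^4)$.

**Recovery:** Estimators of degree $O(\log n)$ can be built from signed counts of trees [SW25]. A lower bound has to rule out much more than these. A circuit can count arbitrary subgraphs, treat vertices differently according to their names, and cancel terms of very high degree. Our main result says that all this freedom does not remove $\tau$. Theorem 1 in Section 2.5 is the formal statement.

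> Let $2^{10}\sqrt n\le k\le n^{0.99}$. The least product-depth of a polynomial-size arithmetic circuit whose output is a multilinear polynomial of degree $O(\log n)$ that recovers the clique in mean square is $(\frac12+o(1))\tau+O(1)$.

1. There is a detection–recovery gap in depth, even if detection must have vanishing error. For $k=\sqrt n\log^*n$, the two product-depths are $0$ and $(\frac12+o(1))\log^*n$.
2. The lower bound is quantitative at every depth. At size $n^c$ and product-depth $\Delta$, the squared correlation with the clique exceeds that of a constant estimator by at most a tower of $2\Delta+O(1)$ exponentials in $c+\Delta+k^2/n$.
3. The same tower bounds the signal-to-noise ratio of any test in this class. So for $k=\Theta(\sqrt n)$, that ratio is bounded at bounded depth.

This is a theorem about depth, and it does not rule out a logspace algorithm. Some restriction on the output polynomial is also unavoidable with present techniques. On Boolean inputs, an arithmetic circuit simulates a majority gate by interpolation, so an unrestricted lower bound would give superpolynomial lower bounds for $\mathsf{TC}^0$. Within the low-degree framework, however, the expression $\tau$ from [Mar20] is the right one.

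**Open Problem:** Does the lower bound for planted clique hold for outputs of degree $O(\log n)$ that are not multilinear? Theorem 2 shows that it does for Gaussian noise.

### 1.1 Related Work

**Iterated logarithms in inference:** The signal in belief propagation grows like a tower of exponentials [DM15], and [HWX18] recovers a hidden community with $\log^*n+O(1)$ iterations. Matching limits are known for local algorithms on sparse graphs [DM15, HWX18] and, in related models, for first-order methods with a fixed number of iterations [CMW20]. These results prescribe how the algorithm reads its input. The bounds of [Ros08] concern Boolean circuits that cannot count, and the memory bounds of [GHPS26] concern streaming detection below $\sqrt n$.

**Low-degree estimation:** Schramm and Wein [SW22] introduced the mean-square formulation that we use. Sohn and Wein [SW25] proved sharp thresholds with dual certificates and tree polynomials. Our Lemma 3.2 adapts their certificate to a clique of fixed size. Kunisky and Mao [KM26] obtain the best known tradeoffs between running time and $k/\sqrt n$ by counting signed subgraphs of bounded treewidth. Lower bounds based on degree alone say nothing in our range, where low-degree estimators succeed. We know of no earlier unconditional superconstant lower bound on their circuit depth.

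**Arithmetic circuits of small depth:** Limaye, Srinivasan and Tavenas [LST21] proved superpolynomial lower bounds and a depth hierarchy for constant-depth arithmetic circuits. Lemmas 2.1 and 2.2 are their arguments, reproved with the parameters we need. The bounded-depth complexity of homomorphism polynomials has been studied for monotone circuits [BCCD25] and symmetric circuits [DDPS26]. These results concern exact computation of a given polynomial. We must exclude every polynomial that is even slightly correlated with a large family of subgraph counts.

### 1.2 Notation and Problem Definition

**Notation:** Logarithms have base 2, and $\log^{(j)}$ is the $j$-fold iterate. The number $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$. Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{j+1}(x)=2^{\mathrm{tow}_j(x)}$. We write $(k)_j=k(k-1)\cdots(k-j+1)$. Throughout, $\sqrt n\le k\le n^{0.99}$, and
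$$\rho:=k/n,\qquad \lambda:=k^2/n.$$
For a set $S$ of edges, $V(S)$ is its set of endpoints and $X^S=\prod_{e\in S}X_e$.

**Definition 1.1 (Planted clique distribution).** Choose a uniformly random $k$-set $K\subseteq[n]$. Let $X_{uv}=1$ if $u,v\in K$, and let the other entries of $X\in\{\pm1\}^{\binom n2}$ be independent uniform signs. We write $\mathbb E$ for expectation in this model. We write $\mathbb E_0$ when all entries are independent uniform signs, and set $\|f\|^2=\mathbb E_0|f|^2$.

Note that $\mathbb E X^S=\Pr(V(S)\subseteq K)\le\rho^{|V(S)|}$. By symmetry, it is enough to estimate $z:=\mathbb 1[1\in K]$.

**Definition 1.2 (Recovery in mean square).** A polynomial $f$ achieves *weak recovery* if $\mathbb E|f(X)-z|^2\le0.99\rho$. It achieves *strong recovery* if $\mathbb E|f(X)-z|^2=o(\rho)$.

The zero polynomial has error $\rho$. Rounding a strong estimator at every vertex misclassifies $o(k)$ vertices in expectation.

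### 1.3 Our Techniques

**From rank to correlation:** The method of [LST21] arranges the coefficients of a polynomial in a matrix that has small rank whenever the circuit is shallow. We choose its parameters so that the copies of a long path, or of a deep branching tree, lie on the diagonal of this matrix. A matrix of small rank is nearly orthogonal to any diagonal matrix whose entries are spread out. To use this, we must shrink the variable sets without increasing norms, which we do by merging variables with random signs, as in CountSketch [CCF02]. We apply the resulting bound to the derivatives of the estimator at a random point. This handles every graph that *contains* such a path or tree.

**Where the tower comes from:** The correlation $\mathbb E[fz]$ is a weighted sum of correlations between $f$ and signed subgraph counts. Graphs containing a long path or deep branching tree are numerous, but the correlation bound outweighs their number. The remaining graphs have a generating function bounded by a tower of height $2\Delta+O(1)$.

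**The matching estimator:** We count copies of one tree of height $\tau+O(1)$, whose degrees grow like a tower. An algebraic identity evaluates two of its levels with one layer of products. This explains the constant $\frac12$.

## 2 Circuits

Section 2.1 fixes the model. Sections 2.2 and 2.3 contain the estimates for the lower bound, and Section 2.4 builds the estimator. Section 2.5 combines them.

### 2.1 Model of Computation

An arithmetic circuit has variables and complex constants as inputs. Its gates have unbounded fan-in and compute products or complex linear combinations. Its size is its number of wires. Circuits may be non-uniform.

For $c\ge1$, a **$(c,\Delta)$-polynomial** is a multilinear polynomial in the edge variables that has degree at most $D:=\lfloor c\log n\rfloor$ and is computed by a circuit of size at most $n^c$ and product-depth at most $\Delta$. The conditions of degree and multilinearity apply only to the output.

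In Sections 2.2, 2.3 and 3 we put $h:=2\Delta+1$. We assume there that $n$ exceeds an absolute constant and that
$$\kappa:=c+\Delta+\lambda\le\log^{(5)}n.\tag{2.1}$$
The lower bound will be vacuous otherwise. Note that $\kappa\ge2$.

### 2.2 Shallow circuits miss long paths and deep trees

Fix $d$ disjoint *blocks* of variables. For a polynomial $g$ in these variables and a nonempty set $S$ of blocks, let $[g]_S$ be the part of $g$ that has degree one in each block of $S$ and degree zero in the others.

Let $\mathcal F_0(M)$ consist of zero and the linear forms in a single block. A polynomial on the blocks $S$ lies in $\mathcal F_j(M)$ if it is a sum of at most $M$ products $F_1\cdots F_r$, where $r\ge1$, each $F_i\in\mathcal F_{j-1}(M)$, and the block sets of the $F_i$ partition $S$. These classes are preserved when the variables of each block are replaced by linear forms in a new block.

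**Lemma 2.1 (Two levels per product gate, after [LST21]).** *Suppose $g$ is computed from affine forms by a circuit of size $s$ and product-depth $\Delta$. Then $[g]_S\in\mathcal F_{2\Delta}(M)$ for all $S$, where $M=(s+1)(2d)^d$.*

*Proof.* We induct on $\Delta$, the case $\Delta=0$ being clear. The polynomial $g$ is an affine form plus a linear combination of at most $s$ product gates. Consider one such gate. Work modulo all products of two variables from the same block, so that polynomials without constant term are nilpotent.

Let $g_1,\dots,g_r$ be the inputs of the gate that have no constant term. If $r>d$, the product is zero. Otherwise, scale the remaining inputs to the form $1+p_i$. The gate is then a scalar multiple of
$$g_1\cdots g_r\,e^{p},\qquad p:=\sum_i\ln(1+p_i).$$
Each $[p]_S$ is a linear combination of at most $sd^d$ products $\prod_l[p_i]_{S_l}$, one for each $i$ and each partition of $S$. By induction, $[p]_S\in\mathcal F_{2\Delta-1}(M)$.

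In turn, $[g_1\cdots g_re^p]_S$ is a sum of at most $(2d)^d$ products, over partitions of $S$, of pieces $[g_i]_{S'}$ and $[p]_{S'}$. Summing over the product gates and the affine form completes the induction. ∎

Let $R$ be a power of two, and define
$$q_0=1,\qquad q_{j+1}=4Rq_j^2,\qquad \alpha=\sum_{j=1}^h\frac1{q_j}<1.$$
Thus $q_j=(4R)^{2^j-1}$. Let $b$ be a positive multiple of $q_h$, and put $\varepsilon:=M^{2\Delta}2^{-Rb}$.

**Lemma 2.2 (Rank bound, after [LST21]).** *Suppose there are $\alpha q_h$ source blocks of size $2^b$, $q_h$ sink blocks of size $2^{\alpha b}$, and any number of blocks of size one. Let $F\in\mathcal F_{2\Delta}(M)$ be a polynomial on all the blocks. Index the rows of its coefficient matrix by the choices of one variable from each source block, and the columns likewise by the sink blocks. This square matrix has rank at most $\varepsilon$ times its dimension.*

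*Proof.* A polynomial on any subset of the blocks has a coefficient matrix defined in the same way. Its *relative rank* is its rank divided by the geometric mean of its two dimensions. Relative rank is subadditive, and is multiplicative over disjoint block sets. With $p$ source blocks and $q$ sink blocks, it is at most $2^{-b|p-\alpha q|/2}\le1$.

Let $1\le j\le h$ and $1\le q<q_j$. The partial sum $\sum_{i=1}^j1/q_i$ is an odd integer divided by the power of two $q_j$. So $q$ times this sum is at least $1/q_j$ away from every integer. The rest of $\alpha q$ is at most $2q_j/q_{j+1}\le1/(2q_j)$. Hence
$$|p-\alpha q|\ge\frac1{2q_j}.\tag{2.2}$$

We claim that, for $0\le j<h$, a member of $\mathcal F_j(M)$ with at least $q_{j+1}$ sink blocks has relative rank at most $M^j2^{-Rb}$. For $j=0$, such a polynomial is zero. For $j\ge1$, consider one of its at most $M$ products.

- If some factor has at least $q_j$ sink blocks, induction bounds the relative rank of the product by $M^{j-1}2^{-Rb}$.
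- Otherwise, at least $q_{j+1}/q_j=4Rq_j$ factors contain a sink block. By (2.2), each has relative rank at most $2^{-b/(4q_j)}$. The product has relative rank at most $2^{-Rb}$.

This proves the claim, and $j=h-1=2\Delta$ gives the lemma. ∎

Let $T_R$ be the rooted tree with leaves at level $0$ and root at level $h$, in which each vertex at level $j\ge1$ has $q_j/q_{j-1}$ children. It has $q_h$ leaves and $\alpha q_h$ internal vertices. In total it has at most
$$L(R):=(4R)^{2^h}$$
vertices. An **$R$-witness** is either a path with $L(R)$ edges, or a subdivision of $T_R$ with one extra pendant edge at its root.

**Lemma 2.3 (Routing).** *In an $R$-witness we can designate $\alpha q_h$ vertices as sources and $q_h$ others as sinks, and give each its own incident edge. We can also choose a multiset of source-to-sink paths, called routes, so that $b$ start at each source, $\alpha b$ end at each sink, and at most $2b$ meet any vertex.*

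*Proof.* In a subdivided tree, the sources are the internal vertices of $T_R$ and the sinks are its leaves. Each owns the edge above it, with the root owning the extra edge. Send $b/q_j$ routes from each source at level $j$ to each of the $q_j$ leaves below it. Every sink receives $\alpha b$ routes. A source at level $j$ meets $q_j\sum_{i=j}^hb/q_i\le2b$ routes. A subdividing vertex meets no more routes than the next vertex of $T_R$ below it.

On a path, give sources weight $1$ and sinks weight $-\alpha$, so the total weight is zero. Place them on consecutive vertices, starting with the second, and let each own the preceding edge. Place a source when the running total is at most zero, and a sink otherwise. The required type is always available, and the running total stays in $[-1,1]$.

Join the $i$th starting point of a route to the $i$th ending point, in left-to-right order. The number of routes across an edge is $b$ times the absolute running total, so it is at most $b$. A route meeting a vertex either uses the preceding edge or has that vertex as an endpoint. Hence at most $2b$ routes meet it. ∎

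Let $W$ be an $R$-witness, and let $m\ge2b$. Give each vertex $a$ of $W$ its own copy $V_a$ of $\mathbb F_2^m$. Give each edge $aa'$ a block of variables indexed by $V_a\times V_{a'}$. Each $\phi\in\Phi:=\prod_aV_a$ describes a copy $\phi(W)$ of $W$. We write $F[\phi]$ for the coefficient of the corresponding monomial in $F$, and $\|F\|_2$ for the Euclidean norm of *all* the coefficients of $F$.

**Lemma 2.4 (Coefficient bound).** *Let $F\in\mathcal F_{2\Delta}(M)$ be a polynomial on these blocks. For every $w\in\mathbb C^\Phi$,*
$$\Big|\sum_{\phi\in\Phi}w_\phi F[\phi]\Big|\le(\varepsilon|\Phi|)^{1/4}\,\|F\|_2\,\|w\|_4.$$

*Proof.* **Step 1: Cosets.** Let $\mathcal P$ be the routes of Lemma 2.3. At each vertex $a$, allocate a different coordinate of $V_a$ to each route meeting $a$. For $\omega\in\mathbb F_2^{\mathcal P}$, define $\iota(\omega)\in\Phi$ by writing the bit $\omega_P$ in every coordinate allocated to $P$, and zero in all unallocated coordinates. Let $\Gamma$ be the image of this injective linear map.

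For a coset $\mathcal C$ of $\Gamma$, call a variable *available* if it occurs in $\phi(W)$ for some $\phi\in\mathcal C$. Let $F_{\mathcal C}$ be the part of $F$ that uses only available variables.

Membership in $\Gamma$ can be checked edge by edge: unallocated coordinates must vanish, and each route must carry the same bit at both ends of each of its edges. If a monomial is available for both $\phi_0+\Gamma$ and $\phi_1+\Gamma$, then $\phi_0-\phi_1$ passes every edge check, so the cosets are equal. Therefore
$$\sum_{\mathcal C}\|F_{\mathcal C}\|_2^2\le\|F\|_2^2.\tag{2.3}$$

**Step 2: Merging variables.** Fix $\mathcal C=\phi_0+\Gamma$ and set the unavailable variables to zero. For an edge $e$ of $W$, let $\omega|_e$ list the bits of the routes that start or end at the owner of $e$. This list is empty if $e$ has no owner.

The variable used by $\phi_0+\iota(\omega)$ in block $e$ determines $\omega|_e$. Replace that variable by a new variable $y_{e,\omega|_e}$ times a uniform sign. The signs $\xi$ are independent for different old variables.

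The new polynomial satisfies the hypotheses of Lemma 2.2. Its coefficient matrix $A$ has rows and columns indexed by $\mathbb F_2^{\mathcal P}$, and has rank at most $\varepsilon|\Gamma|$. Different old monomials receive orthonormal products of signs. Writing $\xi^\phi$ for the product of signs on $\phi(W)$, we get
$$\mathbb E_\xi\|A\|_{\mathrm{Frob}}^2=\|F_{\mathcal C}\|_2^2,\qquad \mathbb E_\xi[\xi^\phi A_{\omega\omega}]=F[\phi]\quad\text{for }\phi=\phi_0+\iota(\omega).$$

**Step 3: Using the rank.** A matrix of rank $r$ has Schatten $4/3$-norm at most $r^{1/4}$ times its Frobenius norm. Apply Hölder's inequality for Schatten norms to $A$ and the diagonal matrix with entries $w_\phi\xi^\phi$. Averaging over $\xi$ gives
$$\Big|\sum_{\phi\in\mathcal C}w_\phi F[\phi]\Big|\le(\varepsilon|\Gamma|)^{1/4}\,\|F_{\mathcal C}\|_2\,\|w|_{\mathcal C}\|_4.$$
Sum over the $|\Phi|/|\Gamma|$ cosets, using Hölder's inequality with exponents $4,2,4$ and then (2.3). ∎

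A **pattern** is an unlabelled graph $H$ with a root $o$, at most $D$ edges, and no isolated vertex except possibly $o$. Let $v(H)\le2D$ be its number of non-root vertices. Automorphisms are required to fix $o$.

Fix $U\subseteq[n]$ with $1\in U$ and $|U|\ge n/2$. The *signed count* of $H$ in $U$ is
$$\chi_H=\chi_H^U:=\frac1{|\mathrm{Aut}\,H|}\sum_\psi X^{\psi(H)},$$
where $\psi$ ranges over the injections $V(H)\to U$ with $\psi(o)=1$. Each copy of $H$ has coefficient one. Hence the $\chi_H$ are orthogonal under $\mathbb E_0$, and $\|\chi_H\|^2\le n^{v(H)}/|\mathrm{Aut}\,H|$.

**Lemma 2.5 (Correlation lemma).** *Let $R\ge72ch$. Suppose $H-o$ contains an $R$-witness $W$ with at most $\sqrt{\log n}$ vertices as a subgraph. Then every $(c,\Delta)$-polynomial $f$ satisfies*
$$|\mathbb E_0[f\chi_H]|\le n^{-R/24}\,\|f\|\,\|\chi_H\|.$$

*Proof.* **Step 1: Isolating the witness.** Let $2^m$ be the largest power of two not exceeding $n/\log^3n$. Let $b$ be the largest multiple of $q_h$ not exceeding $m/2$. Since $q_h\le|V(W)|\le\sqrt{\log n}$, we have $b\ge\frac13\log n$.

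Choose uniformly random disjoint sets $V_a\subseteq U\setminus\{1\}$ of size $2^m$, for $a\in V(W)$. Call $\psi$ *compatible* if it maps each $a\in V(W)$ into $V_a$ and all other vertices outside $\bigcup_aV_a$. Every $\psi$ is compatible with the same probability $p$, and
$$p\ge\Big(\frac{2^m}n\Big)^{|V(W)|}\Big(1-\frac{2D\,|V(W)|\,2^m}{n/3}\Big)\ge\frac1n.$$
Let $g$ be the part of the sum defining $\chi_H$ that comes from compatible injections. The average of $g$ over the sets $V_a$ is $p\chi_H$. Its coefficients lie between zero and those of $\chi_H$, so $\|g\|\le\|\chi_H\|$.

Now fix the sets $V_a$ and identify each with $\mathbb F_2^m$. Write $g=\sum_{\phi\in\Phi}X^{\phi(W)}g_\phi$, where no $g_\phi$ involves a variable from the blocks of $W$. The terms are orthogonal and have equal norms by symmetry, so $\|g_\phi\|^2=\|g\|^2/|\Phi|$. By Lemma 3.1,
$$\mathbb E_0\sum_\phi g_\phi^4\le9^D\|g\|^4/|\Phi|.\tag{2.4}$$

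**Step 2: Taking derivatives.** Let $y$ be a vector of formal variables supported on the $d=|E(W)|$ blocks. For fixed $X$, put $F_X:=[f(X+y)]_{E(W)}$. Its coefficients are the mixed derivatives $\partial_Sf(X)$, where $S$ contains one variable from each block. Lemma 2.1 gives $F_X\in\mathcal F_{2\Delta}(M)$ with $M\le n^{c+1}$.

In terms of the coefficients $\hat f(T)$ of $f$,
$$\mathbb E_0\|F_X\|_2^2\le\sum_{|S|=d}\|\partial_Sf\|^2=\sum_T\binom{|T|}d|\hat f(T)|^2\le2^D\|f\|^2.\tag{2.5}$$
Since $f$ is multilinear, $\mathbb E_0[fX^{\phi(W)}g_\phi]=\mathbb E_0[(\partial_{\phi(W)}f)\,g_\phi]$. Thus
$$\mathbb E_0[fg]=\mathbb E_0\sum_\phi g_\phi(X)\,F_X[\phi].\tag{2.6}$$

**Step 3: Combining the bounds.** Apply Lemma 2.4 inside (2.6), followed by Cauchy–Schwarz, (2.4) and (2.5). This gives
$$|\mathbb E_0[fg]|\le\varepsilon^{1/4}\,6^{D/2}\,\|f\|\,\|g\|.$$
Averaging over the sets $V_a$ proves the lemma, because
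$$p^{-1}6^{D/2}\varepsilon^{1/4}\le n^{1+2c+(c+1)\Delta/2-R/12}\le n^{3ch-R/12}\le n^{-R/24}.\qquad∎$$

### 2.3 Summing over all patterns

There are superpolynomially many patterns, so a single constant $R$ is not enough. We let $R$ grow with the length of the longest path in the pattern.

**Lemma 2.6 (Tower lemma).** *There is an absolute constant $C_1$ such that, whenever $|a_H|\le(2\rho)^{v(H)}$ for all patterns $H$, every $(c,\Delta)$-polynomial $f$ satisfies*
$$\Big|\mathbb E_0\Big[f\sum_Ha_H\chi_H\Big]\Big|\le\mathrm{tow}_{2\Delta+C_1}(\kappa)\,\|f\|.$$

*Proof.* Since $\rho^2n=\lambda$, we have
$$\|a_H\chi_H\|^2\le\frac{(4\lambda)^{v(H)}}{|\mathrm{Aut}\,H|}\le(4\lambda)^{2D}.\tag{2.7}$$
Put $R_i=2^{\lceil20\kappa\rceil+i}$ and $L_i=L(R_i)$. Let $I$ be the first index with $R_I\ge(\log\log n)^2$. By (2.1), $R_I\le2(\log\log n)^2$ and $2^h\le4^\kappa\le\log^{(3)}n$. So $\log L_I=O((\log^{(3)}n)^2)$, which gives $L_I^2+1\le\sqrt{\log n}$.

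**Step 1: Patterns with a witness.** We divide the patterns for which $H-o$ contains an $R_0$-witness into groups. Each group has parameters $(R,L)$ such that $H-o$ contains an $R$-witness but no path with $L$ edges.

| Length of the longest path in $H-o$ | $R$ | $L$ |
|---|---|---|
| less than $L_0$ | $R_0$ | $L_0$ |
| in $[L_i,L_{i+1})$, for $0\le i<I$ | $R_i$ | $L_{i+1}$ |
| at least $L_I$ | $R_I$ | $D+1$ |

In the first row, the witness is a subdivided tree with at most $L_0^2+1$ vertices. In the other rows, it is a path with at most $L_I+1$ vertices. Also $R\ge2^{20\kappa}\ge72ch$. So Lemma 2.5 applies to every group.

Each group satisfies
$$48c\log(2^{11}\lambda L)\le R.\tag{2.8}$$
In the first two rows, the left side is at most
$$48\kappa\big(11+\kappa+4^\kappa\log(8R)\big)\le2^{10\kappa}\sqrt R\le R.$$
In the last row it is $O(\kappa\log\log n)$, which is less than $R_I$.

By Lemma 3.3(1), a group has at most $(200L)^D$ patterns. By Lemma 2.5, (2.7) and (2.8), its contribution is at most
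$$(800\lambda L)^Dn^{-R/24}\|f\|\le n^{-R/48}\|f\|.$$
All the groups together contribute at most $\|f\|$.

**Step 2: Patterns without a witness.** By orthogonality, (2.7) and Lemma 3.3(2), the sum of the remaining terms $a_H\chi_H$ has squared norm at most
$$\mathrm{tow}_{h+2}\big(2L_0^{L_0}\ln(24\cdot2^{L_0}\lambda)\big).$$
Since $\log L_0=O(\kappa4^\kappa)$, this is at most $\mathrm{tow}_{2\Delta+O(1)}(\kappa)$. Cauchy–Schwarz finishes the proof. ∎

### 2.4 A shallow estimator

In this subsection we assume $\lambda\ge2^{20}$ and drop (2.1).

We define rooted trees $B_j$ with $t_j$ vertices. The tree $B_0$ is a single vertex. While $t_{j-1}<\log n$, form $B_j$ by attaching
$$d_j=\min\Big\{\big\lfloor\lambda^{\sqrt{t_{j-1}}/10}\big\rfloor,\ \big\lceil(\log n)/t_{j-1}\big\rceil\Big\}\ge2$$
copies of $B_{j-1}$ to a new root. Let $B_J$ be the last tree formed, so that $\log n\le t_J\le2\log n+1$. Finally, form $B$ by attaching $d_{J+1}=2$ copies of $B_J$ to a root $o$. It has $t=2t_J$ non-root vertices.

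For $1\le j<J$, the first term attains the minimum, since the second would end the construction. For these $j$ we have $\sqrt{t_j}\ge(\lambda^{1/20})^{\sqrt{t_{j-1}}}$, and $\lambda^{1/20}\ge2$. So if $J\ge2$, then $\mathrm{tow}_{J-2}(\lambda^{1/20})\le\log n$. It follows that
$$J\le\tau+O(1).\tag{2.9}$$

These trees have few automorphisms. Since $t_i\ge2^i$,
$$\log|\mathrm{Aut}\,B_j|\le\sum_{i=1}^j\frac{t_j}{t_i}\,d_i\log d_i\le\frac{t_j\log\lambda}{10}\sum_{i=1}^jt_{i-1}^{-1/2}\le\frac{t_j\log\lambda}2.$$
Therefore $\mu_j:=\lambda^{t_j}/|\mathrm{Aut}\,B_j|$ satisfies
$$\mu_j\ge\lambda^{t_j/2}\ge d_{j+1}^2,\qquad \mu_J\ge n^{10}.\tag{2.10}$$

Let $Z=\sum_\phi X^{\phi(B)}$, summed over the injections $\phi:V(B)\to[n]$ with $\phi(o)=1$. Estimating with signed trees whose root has two branches follows [SW25]. The particular tree is chosen for its height.

**Lemma 2.7 (Moments of the tree count).** *For some $\eta=n^{-1/2+o(1)}$,*
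$$\mathbb E[Zz]\ge(1-\eta)\rho k^t,\qquad \mathbb EZ^2\le(1+\eta)\rho k^{2t}.$$

*Proof.* The first bound follows from $\mathbb E[Zz]=(n-1)_t(k)_{t+1}/(n)_{t+1}=\rho(k-1)_t$.

**Step 1: Overlap types.** A pair $(\phi,\phi')$ defines a partial injection $\sigma=(\phi')^{-1}\circ\phi$ of $V(B)$ that fixes $o$. Call a vertex $a$ in its domain *closed* if $\sigma$ maps the neighbours of $a$ bijectively onto those of $\sigma(a)$. Call the other vertices in its domain *open*. The endpoints of $\phi(B)\triangle\phi'(B)$ are all the vertices of the two copies except the images of closed vertices.

Suppose $s$ non-root vertices are closed and $\ell$ are open. At most $n^{2t-s-\ell}$ pairs have type $\sigma$. Each contributes at most $\rho^{2t-2s-\ell+\mathbb 1[o\text{ open}]}$. Hence
$$\frac{\mathbb EZ^2}{\rho k^{2t}}\le\sum_\sigma\lambda^{-s}k^{-\ell}\rho^{-\mathbb 1[o\text{ closed}]}.\tag{2.11}$$

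**Step 2: Counting types.** Let $Y$ consist of $o$, the open vertices and their ancestors. Then $|Y|\le1+(J+1)\ell$. There are at most $(t+1)^{(J+2)\ell}$ ways to choose the open non-root vertices and the restriction of $\sigma$ to $Y$.

Each component of $B-Y$ is a copy of some $B_{j-1}$ that hangs from a vertex $a\in Y$ and has no open vertex. If it meets the domain of $\sigma$, then all its vertices are closed and $a$ is in the domain. In that case, $\sigma$ maps it onto a component of $B-\sigma(a)$ that avoids $o$, which is the subtree of a child of $\sigma(a)$. There are at most $d_j|\mathrm{Aut}\,B_{j-1}|$ such maps, each of weight $\lambda^{-t_{j-1}}$.

By (2.10), the components hanging from $a$ contribute a factor of at most $(1+d_j/\mu_{j-1})^{d_j}\le e$. So for each $\ell\ge1$, the sum of $\lambda^{-s}k^{-\ell}$ is at most $\beta^\ell$, where
$$\beta:=(e(t+1))^{J+2}/k=n^{o(1)}/k.$$

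**Step 3: The root.** The type with domain $\{o\}$ contributes $1$ to (2.11). Types with $\ell\ge2$ contribute at most $2\beta^2/\rho\le n^{o(1)}/k$. Types with $\ell\le1$ in which one of the two main branches is entirely closed contribute $O(1/(\rho\mu_J))=O(n^{-9})$.

Every remaining type has $\ell=1$ and has a main branch disjoint from the domain. Its root is therefore open, so these types contribute at most $\beta$. ∎

**Lemma 2.8 (Shallow implementation).** *There are weights $w_\phi\in[1-\frac1n,1+\frac1n]$ such that $\sum_\phi w_\phi x^{\phi(B)}$ has a circuit of size $n^{O(1)}$ and product-depth $\lceil J/2\rceil+1$.*

*Proof.* **Step 1: Colour coding.** For $A\subseteq[n]\setminus\{1\}$, let $\mathrm{hom}(A)$ be the sum of $\prod_{aa'\in E(B)}x_{\phi(a)\phi(a')}$ over all maps $\phi$ that send $o$ to $1$ and the other vertices into $A$. Here $x_{uu}=0$.

For a colouring $\gamma:[n]\setminus\{1\}\to[t]$, the sum
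$$\sum_{I\subseteq[t]}(-1)^{t-|I|}\,\mathrm{hom}(\gamma^{-1}(I))$$
keeps exactly the maps that use every colour. These maps are injective.

A random colouring gives distinct colours to a fixed $t$-set with probability $t!/t^t\ge e^{-t}$. By Chernoff and union bounds, there is a list of $\lceil e^tn^3\rceil$ colourings in which this happens with frequency $(1\pm\frac1n)t!/t^t$ for every $t$-set, as in [AYZ95, AG10]. Averaging over the list and rescaling gives the weights $w_\phi$. Since $t=O(\log n)$, only polynomially many polynomials $\mathrm{hom}(A)$ are needed.

**Step 2: Two levels at a time.** We have $\mathrm{hom}(A)=Q_{J+1}(1)^2$, where
$$Q_1(u)=\sum_{v\in A}x_{uv},\qquad Q_{j+1}(u)=\sum_{v\in A}x_{uv}Q_j(v)^{d_j}.$$
One step of this recursion clearly takes one product layer. It suffices to show that one layer of polynomial size also computes $x_{uv}Q_{j+1}(v)^{d_{j+1}}$ from the variables and the $Q_j$, since summing over $v$ then gives $Q_{j+2}(u)$. We use Saxena's duality [Sax08], as in [GKKS16].

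Write $d=d_j$ and $d'=d_{j+1}$. The product $xQ^d$ is the coefficient of $\theta$ in $(Q+\theta x)^{d+1}/(d+1)$. By interpolation,
$$Q_{j+1}(v)=\sum_r\ell_r^{\,d+1}$$
for at most $(d+2)n$ complex linear forms $\ell_r$ in the variables and the $Q_j$. With $P(x)=\sum_{i=0}^{d'}x^i/i!$, the power $Q_{j+1}(v)^{d'}$ is the coefficient of $\theta^{d'}$ in
$$d'!\prod_rP\big(\theta\ell_r^{\,d+1}\big).$$
This coefficient is a linear combination of the values at polynomially many constants $\theta$. At each of them, $P(\theta\ell_r^{\,d+1})$ is a univariate polynomial in $\ell_r$, so it splits over $\mathbb C$ into affine factors. Each value is therefore a single product gate, and we give that gate $x_{uv}$ as one more input. ∎

### 2.5 The depth of recovery

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for $\sqrt n\le k\le n^{0.99}$.*

1. *Let $f$ be a $(c,\Delta)$-polynomial, and put $\Lambda=\mathrm{tow}_{2\Delta+C}(c+\Delta+k^2/n)$. Then*
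$$\mathbb E|f-z|^2\ge\rho\,(1-\rho\Lambda).$$
*If $\Lambda\le n$, then also $|\mathbb Ef|^2\le\Lambda\,\mathbb E_0|f|^2$.*
2. *If $k\ge2^{10}\sqrt n$ and $n$ is large, some $(C,\lfloor\tau/2\rfloor+C)$-polynomial $f$ satisfies $\mathbb E|f-z|^2\le\rho\,n^{-1/2+o(1)}$.*
3. *Fix $c\ge C$ and let $k\ge2^{10}\sqrt n$. The least $\Delta$ for which a $(c,\Delta)$-polynomial achieves weak recovery is*
$$\Big(\frac12+o(1)\Big)\Big(\log^*n-\log^*\frac k{\sqrt n}\Big)+O(1).$$
*The same holds for strong recovery.*

*Proof.* **Part 1.** There is nothing to prove if $\Lambda>n$. Otherwise, taking $C$ large ensures that $n$ is large and that (2.1) holds.

For a fixed $K$, set the variables inside $K$ to $1$. This turns $f$ into a $(c,\Delta)$-polynomial $f_K$ with $\|f_K\|^2=\mathbb E[|f|^2\mid K]$. Condition on $K$ in Lemma 3.2, and apply Lemma 2.6 to $f_K$ with $U=[n]\setminus K$. We get
$$|\mathbb E[fz]|\le4\rho\,\mathrm{tow}_{2\Delta+C_1}(\kappa)\,\mathbb E\|f_K\|\le\rho\sqrt{\Lambda\,\mathbb E|f|^2}.$$
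It follows that
$$\mathbb E|f-z|^2\ge\mathbb E|f|^2-2\rho\sqrt{\Lambda\,\mathbb E|f|^2}+\rho\ge\rho-\rho^2\Lambda.$$

For the second claim, take $U=[n]$ and $a_H=\mathbb EX^S\le\rho^{v(H)}$, where $S$ is any copy of $H$ rooted at $1$. Then $\mathbb Ef=\mathbb E_0[f\sum_Ha_H\chi_H]$, and Lemma 2.6 applies directly.

**Part 2.** Divide the polynomial of Lemma 2.8 by $k^t$ and call the result $f$. It is multilinear of degree $t=O(\log n)$, and (2.9) bounds its product-depth. Every term in the two moments of Lemma 2.7 is nonnegative, so the weights change those moments by factors $1+O(1/n)$. Expanding the square gives $\mathbb E|f-z|^2=O(\rho(\eta+1/n))$.

**Part 3.** Part 2 gives the upper bound. For the lower bound we may assume $\Delta\le\log^*n$. By Part 1, weak recovery requires $\Lambda\ge0.01n^{0.01}$, and hence
$$2\Delta\ge\log^*n-\log^*(c+\Delta+\lambda)-O(1)\ge\min\{\tau,\ \log^*n-\log^*\log^*n\}-O(1).$$
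Since $\tau\le\log^*n$, the right side is at least $(1-o(1))\tau-O(1)$. ∎

Multilinearity was used to relate the formal derivatives of $f$ to its values on Boolean inputs. With Gaussian noise, that relation holds for every polynomial.

**Theorem 2.** *Let $X_{uv}=\mathbb 1[u,v\in K]+N_{uv}$, where the $N_{uv}$ are independent standard Gaussians, and let $\mathbb E_0$ refer to $X=N$. Then Theorem 1 holds with the word "multilinear" removed from the definition of a $(c,\Delta)$-polynomial.*

*Proof.* For the lower bounds, allow edge sets and patterns to have repeated edges, with total multiplicity at most $D$. Replace $X^S$ by the orthonormal Hermite polynomial $\mathrm{He}_S(X)$. Write $S!$ for the product of the factorials of the multiplicities $S_e$, so that
$$\mathbb E[\mathrm{He}_S\mid K]=\mathbb 1[V(S)\subseteq K]/\sqrt{S!}.$$
Lemmas 2.1–2.4 are unchanged. The other changes are as follows.

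*Lemma 2.5.* Define $g_\phi$ from the terms of $g$ that extend $\phi$, by lowering the multiplicity of each edge of $\phi(W)$ by one. This sends distinct basis elements to distinct basis elements, so (2.4) still holds. Gaussian integration by parts gives $\mathbb E_0[f\,\mathrm{He}_j]=j^{-1/2}\mathbb E_0[f'\,\mathrm{He}_{j-1}]$ in each variable. So (2.6) holds with its right side multiplied by a constant in $(0,1]$. In (2.5), the binomial coefficient is replaced by $\sum_{|S|=d}\prod_{e\in S}T_e\le\binom{|T|}d$, where $S$ ranges over sets of distinct edges.

*Lemma 2.6.* The hypothesis becomes $|a_H|\le(2\rho)^{v(H)}/\sqrt{H!}$. Each simple pattern has at most $2^D$ assignments of multiplicities. This replaces $800$ by $1600$ in Step 1, which (2.8) allows. In Step 2, summing $1/H!$ over the multiplicities of a labelled simple pattern gives at most $(e-1)^{|E(H)|}\le2^{L_0v(H)}$. We therefore apply Lemma 3.3(2) with $x=2^{L_0}\cdot4\lambda$, which changes only $C_1$.

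*Lemma 3.2.* Replace $X^T$ by $\mathrm{He}_T/\sqrt{T!}$ in the definition of $u$. Both sides of the equation indexed by $S$ gain the factor $1/\sqrt{S!}$, so the same numbers $\delta_T$ solve it. When we condition on $K$ in Theorem 1, we also condition on the entries inside $K$.

For the upper bound, use the same polynomial. In Lemma 2.7, each edge shared by the two trees now gives an extra factor $2$ if it lies inside $K$. Charge this factor to the edge's child endpoint in the first tree. The bound for a type grows by a factor of at most $2^\ell(1+\rho)^s$. Since $(1+\rho)^s\le2$, and the main term is unchanged, Lemma 2.7 still holds. ∎

## 3 Auxiliary Lemmas

We use the following standard form of hypercontractivity [O'D14, Chapters 9 and 11].

**Lemma 3.1.** *A real polynomial $g$ of degree at most $D$ in independent uniform signs, or in independent standard Gaussians, satisfies $\mathbb E_0g^4\le9^D(\mathbb E_0g^2)^2$.*

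The next lemma expresses correlation with $z$ through signed counts in the graph outside the clique, which is pure noise. It is a fixed-size version of the certificate in [SW25].

**Lemma 3.2.** *There are real numbers $a_H$ with $|a_H|\le(2\rho)^{v(H)}$ such that every multilinear $f$ of degree at most $D$ satisfies*
$$\mathbb E[fz]=4\rho\,\mathbb E\Big[\mathbb 1[1\notin K]\;f\sum_Ha_H\chi_H^{[n]\setminus K}\Big].$$

*Proof.* For an edge set $T$, let $V_T=V(T)\cup\{1\}$ and $t_T=|V_T|$. We look for a random variable
$$u=\sum_{|T|\le D}\delta_T\,\frac{k^{t_T}}{(n-k)_{t_T}}\,X^T\,\mathbb 1[V_T\cap K=\emptyset]$$
with $\mathbb E[X^Su]=\mathbb E[X^Sz]$ whenever $|S|\le D$. The fraction is at most $(2\rho)^{t_T}$. So it suffices to find $\delta_T$ that depends only on the pattern of $T$ and satisfies $|\delta_T|\le2$.

We have
$$\mathbb E\big[X^SX^T\mathbb 1[V_T\cap K=\emptyset]\big]=\Pr\big(V(S\triangle T)\subseteq K,\ V_T\cap K=\emptyset\big).$$
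This is zero unless $(V_T,T)$ is a union of components of $(V_S,S)$ that includes the component of vertex $1$. In that case, which we write as $T\preceq S$, it equals $(k)_{t_S-t_T}(n-k)_{t_T}/(n)_{t_S}$. Also $\mathbb E[X^Sz]=(k)_{t_S}/(n)_{t_S}$. With $\pi(j)=(k)_j/k^j$, the required equations are
$$\sum_{T\preceq S}\delta_T\,\pi(t_S-t_T)=\pi(t_S).\tag{3.1}$$
Since $\pi(0)=1$, they determine $\delta_S$ recursively, and $\delta_S$ depends only on the pattern of $S$.

It remains to bound $\delta_S$. Let the components of $(V_S,S)$ have sizes $s_0,\dots,s_r$, with component $0$ containing vertex $1$. Put $t=t_S$, and let $s_I=\sum_{i\in I}s_i$ for $I\subseteq[r]$. We work in $\mathbb R[y_1,\dots,y_r]/(y_1^2,\dots,y_r^2)$, where the sum of absolute coefficients is a submultiplicative norm.

The equations (3.1) for the edge sets $S'\preceq S$ say that $\delta P=P_0$. Here $\delta$ collects the numbers $\delta_T$ for $T\preceq S$, and
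$$P=\sum_I\pi(s_I)y^I,\qquad P_0=\sum_I\pi(s_0+s_I)y^I.$$
Multiply both $P$ and $P_0$ by $\prod_i(1-y_i)$. The coefficient of $y^I$ becomes an alternating sum, over $I'\subseteq I$, of $\pi(s_{I'})$ or of $\pi(s_0+s_{I'})$.

Throw the $t$ vertices independently into $k$ bins, so that $\pi(j)$ is the probability that $j$ given vertices land in distinct bins. If some component in $I$ has every vertex alone in its bin, the alternating sum of the corresponding indicators cancels. Otherwise, at least $|I|/2$ vertices land in a bin that is already occupied. This has probability at most $(t^2/k)^{|I|/2}$. So the coefficient of $y^I$ has absolute value at most $(2t/\sqrt k)^{|I|}$.

The nonconstant parts of the two products therefore have norm at most $(1+2t/\sqrt k)^D-1\le\frac13$. Their constant terms are $1$ and $\pi(s_0)\le1$. Hence $\delta$ has norm at most $(1+\frac13)/(1-\frac13)=2$. ∎

Finally, we count patterns.

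**Lemma 3.3.**

1. *At most $(200L)^D$ patterns $H$ have no path with $L$ edges in $H-o$.*
2. *Let $L=L(R)$ and $x\ge1$. Summing over the patterns for which $H-o$ contains no $R$-witness,*
$$\sum_H\frac{x^{v(H)}}{|\mathrm{Aut}\,H|}\le\mathrm{tow}_{h+2}\big(2L^L\ln(6\cdot2^Lx)\big).$$

*Proof.* In both parts, take a depth-first search forest of $H-o$. Its depth is less than $L$, and every edge of $H$ joins a vertex to one of its ancestors or to $o$. So, given the forest, there are at most $Lv(H)$ possible edges.

**Part 1.** There are at most $2\cdot16^D$ unlabelled rooted forests with at most $2D$ vertices. There are at most $(2eL)^D$ ways to choose at most $D$ edges from $2DL$ candidates. The product is at most $(200L)^D$.

**Part 2.** A pattern with $v$ non-root vertices has $v!/|\mathrm{Aut}\,H|$ distinct labellings. So the sum is at most the exponential generating function of the possible labelled forests, evaluated at $\bar x=2^Lx$.

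Define the *order* of a vertex in a rooted forest as follows. Every vertex has order at least $0$. A vertex has order at least $j+1$ if it, or one of its descendants, has $L$ children of order at least $j$. By induction, the subtree of a vertex of order at least $j$ contains a subdivision of the complete $L$-ary tree of height $j$, directed downwards.

If a vertex had order at least $h+1$, some proper descendant would have order at least $h$. The resulting subdivided tree, together with the edge above it, would contain an $R$-witness. So all orders are at most $h$.

Let $E_j$ be the exponential generating function, evaluated at $\bar x$, of the rooted trees of depth less than $L$ whose root has order at most $j$. Put $E_{-1}=0$. In such a tree, the root and the vertices of order $j$ form a subtree in which each vertex has fewer than $L$ children. This subtree has at most $N=L^L$ vertices, and every tree hanging from it has order at most $j-1$. By Cayley's formula,
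$$E_j\le\sum_{r=1}^N\frac{r^{r-1}}{r!}\big(\bar xe^{E_{j-1}}\big)^r\le\big(6\bar xe^{E_{j-1}}\big)^N\le e^{A(1+E_{j-1})},\qquad A:=N\ln(6\bar x).$$
Set $u_j=2A(1+E_j)$, so that $u_j\ge u_{-1}=2A\ge20$. Then
$$u_j\le2u_{j-1}e^{u_{j-1}/2}\le2^{u_{j-1}}.$$
The generating function of the forests is at most $e^{E_h}\le2^{u_h}\le\mathrm{tow}_{h+2}(2A)$. ∎

## References

[AG10] N. Alon and S. Gutner. Balanced families of perfect hash functions and their applications. *ACM Transactions on Algorithms*, 2010.

[AKS98] N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[AYZ95] N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

[BCCD25] C. S. Bhargav, S. Chen, R. Curticapean and P. Dwivedi. Monotone bounded-depth complexity of homomorphism polynomials. arXiv:2505.22894.

[CCF02] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

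[CMW20] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[DDPS26] A. Dawar, P. Dwivedi, B. Pago and T. Seppelt. Depth hierarchies for symmetric algebraic circuits. arXiv:2611.23541.

[DGP14] Y. Dekel, O. Gurel-Gurevich and Y. Peres. Finding hidden cliques in linear time with high probability. *Combinatorics, Probability and Computing*, 2014.

[DM15] Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 2015.

[GHPS26] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[GKKS16] A. Gupta, P. Kamath, N. Kayal and R. Saptharishi. Arithmetic circuits: a chasm at depth 3. *SIAM Journal on Computing*, 2016.

[HS17] S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

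[HWX18] B. Hajek, Y. Wu and J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. *Journal of Applied Probability*, 2018.

[KM26] D. Kunisky and S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780.

[LST21] N. Limaye, S. Srinivasan and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.

[Mar20] J. Mardia. Is the space complexity of planted clique recovery the same as that of detection? arXiv, 2020; *ITCS*, 2021.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ros08] B. Rossman. On the constant-depth complexity of $k$-clique. *STOC*, 2008.

[Sax08] N. Saxena. Diagonal circuit identity testing and lower bounds. *ICALP*, 2008.

[SW22] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

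[SW25] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
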